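# Learning transition probabilities from a single snapshot: minimax theory for multistate current status data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multistate current status study inspects each unit once, so no transition is ever observed. Das et al. (2025) nevertheless estimate transition probabilities from such data, using a monotone single index model with Gaussian spatial random effects, a nonparametric error law, and Dirichlet relative sojourn times. We determine how much the data can reveal about these probabilities. If inspection times lie in a bounded window, however short, the Dirichlet parameter and all transition probabilities are identifiable with the error law unknown, and their minimax rate is $n^{-1/2+\Theta(1/\log\log n)}$. This is faster than $n^{-1/2+\varepsilon}$ for every $\varepsilon>0$, and slower than $n^{-1/2}$ times any power of $\log n$. For log-concave designs on the log-time scale with one unit per subject, the Dirichlet parameter is estimable at rate $n^{-1/2}$ if and only if the inspection density satisfies Krein's condition from the Stieltjes moment problem. We also prove posterior contraction at a nearly parametric rate, and show that identifiability fails when the Gaussian random effects are replaced by bounded ones.

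**Keywords:** Analytic continuation; clustered data; Dirichlet increments; Krein condition; minimax rate; transition probability.

## 1 Introduction

Cross-sectional studies of a progressive disease record the state of each unit at one inspection time. They are directly informative about state occupation probabilities (SOPs). Prognosis requires transition probabilities (TPs), which concern the states of the same unit at two times. Without a model, TPs are not determined by SOPs.

Methods for multistate current status data have therefore concentrated on marginal quantities. Datta and Sundaram (2006) estimate SOPs nonparametrically, and Anyaso-Samuel et al. (2023) develop regression for clustered units. Anyaso-Samuel and Datta (2024) estimate the probability of reaching a state given a visit to an earlier one, which is a ratio of marginal probabilities.

Our starting point is the periodontal disease model of Das et al. (2025), which specifies the whole disease path. The time to tooth loss follows a semiparametric accelerated failure time model, and an independent Dirichlet vector with parameter $\alpha$ divides that time among the transient states. Those authors prove identifiability of the link and the index when the error law and the random effects covariance are fixed. They also recover the variance components from the covariance of the latent times. Neither result covers $\alpha$ or the TPs, and they remark that the data carry weak information about transition times. It is thus open whether the reported TPs are learned from the data or supplied by the prior. The difficulty is that the present state of a tooth depends on its future loss time, which may lie far beyond every age in the study.

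We resolve this question. *First*, we prove an identity between the occupation curves that eliminates the unobserved tail of the loss time, and deduce identifiability from any inspection window. *Second*, we show that the minimax rate for $\alpha$ and the TPs is $n^{-1/2+\Theta(1/\log\log n)}$ in the full clustered model. *Third*, for a class of unbounded designs, we characterize when $\alpha$ can be estimated at rate $n^{-1/2}$. *Finally*, we prove posterior contraction for covariate-specific TPs. We know of no earlier rate results for these quantities.

Several ingredients have precedents. Beta scaling is known to act as a fractional integral (Hashorva and Pakes, 2008). Multiplicative deconvolution takes the scaling law to be known (Belomestny and Goldenshluger, 2020) or separately sampled (Brenner Miguel et al., 2023), whereas here it is the target. Our extrapolation lemma is of the kind studied by Demanet and Townsend (2019) and Batenkov et al. (2019), and iterated logarithms also appear in the latter work. The lower bound uses an approximation property of nonlocal operators, in the spirit of Dipierro et al. (2017). The estimator uses minimax balancing weights (see Hirshberg and Wager, 2021). Identifiable parameters with zero information, and the role of design tails, are studied in other models by Ishwaran (1999), Khan and Tamer (2010) and Escanciano (2022).

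Section 2 presents the model and the results. Section 3 discusses their bearing on the motivating study, and Section 4 concludes. All proofs are in the Supplement.

## 2 Statistical methodology

### 2.1 Model and notation

Subjects $i=1,\dots,n$ are independent and identically distributed. Each has $m\ge1$ teeth, which pass through the states $0\to1\to\cdots\to K$, where $K\ge2$. Tooth $j$ enters state $k$ at time $T_{ij}^{(k)}$, where

$$
\log T_{ij}=g(x_{ij}^\top\beta)+b_{ij}+\epsilon_{ij},\qquad T_{ij}^{(k)}=T_{ij}\sum_{l\le k}R_{ij}^{(l)}. \tag{2.1}
$$

Here $x_{ij}\in\mathbb R^p$, $\|x_{ij}\|\le1$, $\|\beta\|=1$, and $g$ is nondecreasing on $[-1,1]$ with $g(-1)=0$. The variables $b_i\sim\mathcal N_m(0,\Sigma)$, $\epsilon_{ij}\sim F$ and $R_{ij}\sim\mathrm{Dir}(\alpha_1,\dots,\alpha_K)$ are mutually independent. They are also independent of the covariates and the inspection times $C_{ij}$. We allow singular $\Sigma$, which covers random effects shared between the jaws.

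The state at time $t$ is $S_{ij}(t)=\#\{k\ge1:T_{ij}^{(k)}\le t\}$. We observe $x_{ij}$, $U_{ij}=\log C_{ij}$ and $S_{ij}(C_{ij})$. For $M>1$, the parameter space $\Theta_M$ consists of all $(g,\beta,\Sigma,F,\alpha)$ with

$$
g(1)\le M,\qquad \Sigma_{11},\alpha_1,\dots,\alpha_K\in[M^{-1},M],\qquad F([-M,M])\ge M^{-1}. \tag{2.2}
$$

No smoothness is required of $g$ or $F$, and $F$ need not have moments.

We take tooth 1 as the tooth of interest and drop its subscripts. Let $H$ be the distribution function of $\log T$. The law of the path $S(\cdot)$ is determined by $\psi=(\alpha,H)$, and so are

$$
p_k(u)=P\{S(u)=k\},\qquad p_{rs}(u,v)=P\{S(v)=s\mid S(u)=r\},\quad u<v.
$$

Replacing $H$ by its conditional version given $x$ defines $\psi_x$ and the covariate-specific probabilities. For a fixed compact interval $\mathcal T\subset(0,\infty)$, our loss is

$$
\ell(\psi,\psi')=\|\alpha-\alpha'\|+\max_k\sup_{u\in\mathcal T}|p_k(u)-p'_k(u)|+\max_{r,s}\sup_{u<v\in\mathcal T}|p_{rs}(u,v)-p'_{rs}(u,v)|.
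$$

Let $\phi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density, and set $\sigma_0^2=1/M$. Let $\mathcal H$ consist of the functions $\Lambda*\phi_{\sigma_0}$, where $\Lambda$ is a distribution function with $\Lambda(3M)-\Lambda(-3M)\ge1/(3M)$. Splitting a $\mathcal N(0,\sigma_0^2)$ component off $b_{i1}$ shows that, under (2.2), $\psi$ and every $\psi_x$ lie in $\Psi_M=[M^{-1},M]^K\times\mathcal H$.

### 2.2 Identifiability and stability

Write $a_k=\alpha_1+\dots+\alpha_k$ and $A=a_K$. For $\theta=(a,A)$ with $0<a<A$, define

$$
Q_\theta f(y)=\mathbb E f(y-\log V),\qquad V\sim\mathrm{Beta}(a,A-a).
$$

Put $\theta_k=(a_k,A)$ and $Q_k=Q_{\theta_k}$ for $k<K$, and let $Q_K$ be the identity. Then

$$
H_k(y):=P\{S(e^y)\ge k\}=Q_kH(y).
$$

For $k<K$, the value $H_k(y)$ involves $H$ on all of $[y,\infty)$. To remove this dependence we define, with $\mathrm i=\sqrt{-1}$ and $\mathrm B$ the beta function,

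$$
\mathcal D_af(y)=\frac{e^{\mathrm i\pi a}f(y-\mathrm i\pi)-e^{-\mathrm i\pi a}f(y+\mathrm i\pi)}{2\mathrm i},
$$

$$
\mathcal L_\theta f(y)=\int_{-\pi}^{\pi}\kappa_\theta(t)f(y-\mathrm it)\,dt,\qquad \kappa_\theta(t)=\frac{e^{\mathrm iat}(1+e^{\mathrm it})^{A-a-1}}{2\,\mathrm B(a,A-a)}.
$$

**Proposition 1.** *If $f=h*\phi_\sigma$ with $h$ bounded, then $f$ and $Q_\theta f$ are entire, and $\mathcal D_aQ_\theta f=\mathcal L_\theta f$. In particular,*

$$
\mathcal D_{a_k}H_k=\mathcal L_{\theta_k}H_K,\qquad k=1,\dots,K-1. \tag{2.3}
$$

The reason is that loss times beyond the window contribute to $H_k(y)$ a series in the functions $e^{(a_k+j)y}$, $j=0,1,\dots$, and $\mathcal D_{a_k}$ annihilates each term. Equation (2.3) involves the occupation curves only on a bounded subset of $\mathbb C$.

For an interval $I=[y_0,y_1]$ with $y_0<y_1$, let $|f|_N=\max_{0\le l<N}|\int_Iy^lf(y)\,dy|$.

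**Proposition 2.** *There is a constant $C=C(M,K,I,\mathcal T)$ such that, for all $\psi,\psi'\in\Psi_M$ and all integers $N\ge1$,*

$$
\ell(\psi,\psi')\le C^N\Big\{\max_{k}|H_k-H_k'|_N+N^{-N/2}\Big\}.
$$

Letting $N\to\infty$ shows that the occupation curves on any interval determine $\alpha$ and all TPs. The Gaussian component is essential for this, and infinite differentiability cannot replace it.

**Proposition 3.** *Replace the law of $b_i$ by any law with bounded support, and suppose $C_{ij}\ge t_0>0$. For any $g$, $\beta$ and $\alpha$, there is an $F$ with a positive $C^\infty$ density such that the Dirichlet parameters $\lambda\alpha$, $\lambda>0$, all give the same law of the data. Yet $p_{01}(u,v)$ is a nonconstant function of $\lambda$ whenever $t_0\le u<v$.*

### 2.3 Estimation of state occupation and transition probabilities

We fix a design satisfying the following condition. It allows inspection times to depend on the covariates and on each other.

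**(W)** The $U_{ij}$ are bounded. Given $x_{i1}$, the variable $U_{i1}$ has a density that is at least $c_0>0$ on $I$.

Call $\alpha$ *nonresonant* if $a_1,\dots,a_K$ are distinct modulo 1. Almost every $\alpha$ is nonresonant. Write

$$
r_n(c)=n^{-1/2+c/\log\log n}.
$$

**Theorem 1.** *Assume* (W).

*(a) There are an estimator $\hat\psi$ and a constant $c_2$ such that $\sup_{\Theta_M}\mathbb E\,\ell(\hat\psi,\psi)\le r_n(c_2)$ for all large $n$. The estimator depends on the design distribution only through $I$ and $c_0$.*

*(b) Fix $g$, $\beta$, a nonresonant $\alpha$, a covariance $\Sigma$ with constant positive diagonal, and times $0<u<v$. There are $c>0$, a Gaussian mixture $F^\circ$, and two sequences $(F_n^\pm,\alpha_n^\pm)\to(F^\circ,\alpha)$, with $F_n^\pm$ converging in total variation, such that:*

- *the total variation distance between the two laws of the entire data set tends to zero;*
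- *for large $n$, the two values of $\alpha_1$ differ by at least $r_n(c)$, and so do the two values of $p_{01}(u,v)$.*

*If $m=1$, then $F^\circ$ may be any prescribed distribution.*

*Consequently, for every sufficiently large $M$ there are $0<c_1\le c_2<\infty$ such that, for all large $n$,*

$$
n^{-1/2+c_1/\log\log n}\ \le\ \inf_{\hat\psi}\sup_{\Theta_M}\mathbb E\,\ell(\hat\psi,\psi)\ \le\ n^{-1/2+c_2/\log\log n}. \tag{2.4}
$$

*Bounds of this form also hold for estimating $\alpha$ alone, or $p_{01}(u,v)$ alone.*

The lower bound holds even if $u$ and $v$ lie inside the inspection window and $g$, $\beta$ and $\Sigma$ are known. The two sequences have SOPs on $[u,v]$ that agree up to $o(n^{-1/2})$, so the loss of precision comes from the transitions. The error laws $F_n^\pm$ can be taken to be Gaussian mixtures. Hence (2.4) also holds under the error model and the shared random effects of Das et al. (2025).

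### 2.4 Unbounded inspection times

We next ask which designs restore the parametric rate.

**(U)** $U_{i1}$ is independent of $x_{i1}$ and has a known density $e^{-\varphi}$, where $\varphi:\mathbb R\to\mathbb R$ is convex and $\int_{-\infty}^0\varphi(y)e^{y/2}dy<\infty$.

This covers gamma, Weibull, lognormal and log-logistic inspection times. With $f_C$ the density of $C_{i1}$, Krein's condition is

$$
\int_1^\infty\frac{-\log f_C(t)}{t^{3/2}}\,dt<\infty,\qquad\text{equivalently}\qquad\int_0^\infty\varphi(y)e^{-y/2}\,dy<\infty. \tag{2.5}
$$

It is the classical sufficient condition for a law on $(0,\infty)$ with finite moments not to be determined by them (Lin, 2017).

**Theorem 2.** *Assume* (U), *and let $\mathcal R_n=\inf_{\hat\alpha}\sup_{\Theta_M}\mathbb E\|\hat\alpha-\alpha\|$.*

*(a) If (2.5) holds, then $\mathcal R_n=O(n^{-1/2})$ for every $m$.*

*(b) If (2.5) fails, $m=1$ and $M$ is sufficiently large, then $\sqrt n\,\mathcal R_n\to\infty$.*

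With one tooth per subject, lognormal inspection times therefore permit root-$n$ estimation and gamma inspection times do not. Weibull inspection times permit it exactly when the shape parameter is below $1/2$. The moment problem enters because the distant tail of $F$ can change $H_k(\log t)$ by approximately $t^{a_k}$ times an arbitrary polynomial in $t$. If polynomials are dense under the design, such a change can conceal a change in $\alpha$.

### 2.5 Bayesian inference

Let $\Pi$ be the prior of Das et al. (2025), with an exact positivity constraint and an untruncated Dirichlet process, conditioned on $\Theta_M$. Before conditioning, it has the following independent components.

- The index $\beta$ is uniform on the sphere, and the $\alpha_k$ are gamma.
- The link $g$ is a combination of a fixed finite set of integrated hat functions. Its coefficients have a positive continuous density on the nonnegative orthant.
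- The covariance is $\Sigma=Z\Sigma_bZ^\top$, where $Z$ is the fixed matrix that pairs the jaws and $\Sigma_b$ is inverse-Wishart.
- The error law is a Dirichlet process location-scale mixture of Gaussians, with a normal inverse-gamma base measure and a gamma concentration parameter.

**Theorem 3.** *Assume* (W). *Suppose that the true parameter satisfies the bounds in (2.2) strictly, that the true $\Sigma_b$ is positive definite, and that the true link is a nonnegative combination of the basis functions. Suppose also that the true $F$ is a Gaussian location-scale mixture whose mixing law has compact support in $\mathbb R\times(0,\infty)$. Then, for some $c_3<\infty$,*

$$
\Pi\Big\{\int\ell(\psi_x,\psi_x^0)\,dP_X(x)>r_n(c_3)\ \Big|\ \text{data}\Big\}\to0
$$

*in probability, where $\psi_x^0$ is the true value and $P_X$ is the law of $x_{i1}$.*

## 3 Application: implications for the GAAD study

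The GAAD periodontal study analyzed by Das et al. (2025) has subjects aged 26 to 87. Treating age as continuous, (W) is the relevant design condition. Under the assumptions of Theorem 3, the posterior for the covariate-specific TPs is eventually determined by the data, even at ages outside the observed range.

Three qualifications follow from our results. First, Theorem 1(b) rules out intervals for $\alpha_1$ or $p_{01}(u,v)$ that have uniform 95% coverage and length $O\{n^{-1/2}(\log n)^q\}$, for any $q$. Second, by Proposition 3, Gaussianity is an identifying assumption for the TPs, so sensitivity to it deserves attention. Third, the study has $n=288$ and $\log\log n\approx1.7$, so the correction to the exponent in (2.4) need not be small.

The simulations of Das et al. (2025) use $\alpha=(3,4,2)$, which is resonant. When $A-a_k$ is an integer, $Q_k$ is inverted by a differential operator, and the unobserved tail affects $H_k$ through only finitely many coefficients. Our lower bound construction does not apply at such points. Experiments with noninteger parameters would test the generic case.

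## 4 Conclusions

Within the Dirichlet increment model, one inspection per unit suffices to learn transition probabilities at a nearly parametric rate. The parametric rate itself is unattainable from a bounded window. For the unbounded designs considered here, with one unit per subject, its availability for $\alpha$ is decided by Krein's condition.

Some questions remain. We have determined the order of the correction in (2.4), but not its constant. Theorem 2(b) is proved only for $m=1$. Theorem 3 concerns the exact posterior with a correctly specified finite link basis, and does not address coverage of credible sets.

# Supplementary Materials

This supplement proves all the results of Section 2. Positive constants $c$ and $C$ may change between occurrences and never depend on $n$, $N$ or $J$. We write $V_k=\sum_{l\le k}R^{(l)}$, with $V_0=0$.

## A Identifiability and stability

### A.1 Proof of Proposition 1

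Since $|\phi_\sigma(y+\mathrm it)|=e^{t^2/(2\sigma^2)}\phi_\sigma(y)$, the function $f=h*\phi_\sigma$ is entire and

$$
|f(y+\mathrm it)|\le\|h\|_\infty e^{t^2/(2\sigma^2)}. \tag{A.1}
$$

The same holds for $Q_\theta f=(Q_\theta h)*\phi_\sigma$.

For $\operatorname{Re}s<a$, the operator $Q_\theta$ multiplies $e^{sy}$ by

$$
q_\theta(s)=\mathbb EV^{-s}=\frac{\Gamma(A)\Gamma(a-s)}{\Gamma(a)\Gamma(A-s)},
$$

and $\mathcal D_a$ multiplies it by $\sin\{\pi(a-s)\}$. Cauchy's beta integral (Olver et al., 2010, equation 5.12.5) can be written as

$$
\int_{-\pi}^\pi(1+e^{\mathrm it})^{\gamma-1}e^{\mathrm i\lambda t}dt=\frac{2\pi\Gamma(\gamma)}{\Gamma(1-\lambda)\Gamma(\gamma+\lambda)},\qquad\gamma>0,\ \lambda\in\mathbb C.
$$

Take $\gamma=A-a$ and $\lambda=a-s$, and use the reflection formula. This gives an identity of entire functions,

$$
\sin\{\pi(a-s)\}\,q_\theta(s)=\frac{\pi\Gamma(A)}{\Gamma(a)\Gamma(1-a+s)\Gamma(A-s)}=\int_{-\pi}^\pi\kappa_\theta(t)e^{-\mathrm ist}dt. \tag{A.2}
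$$

Thus $\mathcal D_aQ_\theta$ and $\mathcal L_\theta$ agree on $e^{\mathrm i\xi y}$ for real $\xi$. By Fourier inversion they agree on $\phi_\sigma$, whose transform has Gaussian decay. Convolving with $h$ and applying Fubini's theorem completes the proof. ∎

### A.2 Two lemmas

Let $\mathcal A$ be the compact convex set of pairs $(a,A)$ with $a,\,A-a\in[M^{-1},KM]$.

**Lemma A.1.** *Let $G$ be either the unit point mass at zero, or a nonzero complex function in $L^1(\mathbb R)$ with $|G(y)|\le e^{-|y|}$. There is $c>0$ such that, for all $H\in\mathcal H$ and all $\theta$ and $\theta'=(a',A')$ in $\mathcal A$,*

$$
\|G*(\mathcal D_{a'}Q_\theta H-\mathcal L_{\theta'}H)\|_{L^1[0,1]}\ge c\|\theta-\theta'\|.
$$

*Proof.* Let $\rho_\theta$ be the density of $\log V$, so that $Q_\theta f=\rho_\theta*f$. Write $H=\Lambda*\phi_{\sigma_0}$. By Proposition 1, the function inside the norm is

$$
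G*(\rho_\theta-\rho_{\theta'})*\Lambda*\mathcal D_{a'}\phi_{\sigma_0}.
$$

Suppose that its norm, divided by $\|\theta-\theta'\|$, tends to zero along some sequence. Pass to a subsequence along which $\theta$, $\theta'$ and $(\theta-\theta')/\|\theta-\theta'\|$ converge. By Helly's theorem we may also assume that $\Lambda$ converges pointwise. Its limit, again denoted by $\Lambda$, is bounded, nondecreasing and nonconstant.

The map $\theta\mapsto\rho_\theta$ is continuously differentiable into $L^1$. Hence $(\rho_\theta-\rho_{\theta'})/\|\theta-\theta'\|$ converges in $L^1$ to a function $\varrho$, which is either a difference quotient or a directional derivative. In both cases $\varrho$ has an exponentially decaying tail. It is nonzero because the beta family is a minimal exponential family.

By bounded convergence, $G*\varrho*\Lambda*\mathcal D_{a'}\phi_{\sigma_0}$ vanishes on $[0,1]$. Being entire, it vanishes on $\mathbb R$. Differentiating and taking Fourier transforms gives

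$$
\widehat G(\xi)\,\widehat\varrho(\xi)\,\sin\{\pi(a'-\mathrm i\xi)\}\,\widehat{d\Lambda}(\xi)=0,\qquad\xi\in\mathbb R.
$$

The first three factors are real analytic and not identically zero, so their zeros are isolated. The last factor is continuous, and positive at zero. This is a contradiction. ∎

**Lemma A.2.** *For each $R>0$ there is $C$ such that, if $f=h*\phi_{\sigma_0}$ with $|h|\le1$, then*

$$
\sup_{|z|\le R}|f(z)|\le C^N\big(|f|_N+N^{-N/2}\big),\qquad N\ge1.
$$

*Proof.* Enlarge $R$ so that $I\subset[-R,R]$. By (A.1) and Cauchy's estimate on $|z|=\sqrt l$, the $l$th Taylor coefficient of $f$ has modulus at most $C^ll^{-l/2}$. The Taylor polynomial $P$ of degree $N-1$ therefore satisfies

$$
\sup_{|z|\le R}|f(z)-P(z)|\le C^NN^{-N/2}. \tag{A.3}
$$

The absolute values of the coefficients of the $l$th orthonormal Legendre polynomial on $I$ sum to at most $C^{l+1}$. Expanding $P$ in these polynomials gives $\sup_{|z|\le R}|P(z)|\le C^N|P|_N$. Finally, $|P|_N\le|f|_N+C^NN^{-N/2}$ by (A.3). ∎

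### A.3 Proof of Proposition 2

Take $R\ge5$ with $\log\mathcal T\subset[-R,R]$, and put $\eta=\max_k\sup_{|z|\le R}|H_k(z)-H_k'(z)|$. By Lemma A.2, it suffices to show that $\ell(\psi,\psi')\le C\eta$.

Equation (2.3) holds for $\psi'$. Lemma A.1 with the point mass therefore gives, for $k<K$,

$$
c\|\theta_k-\theta_k'\|\le\|\mathcal D_{a_k'}(H_k-H_k')-\mathcal L_{\theta_k'}(H_K-H_K')\|_{L^1[0,1]}\le C\eta.
$$

Since $\alpha$ is a linear function of $(\theta_k)_{k<K}$, we get $\|\alpha-\alpha'\|\le C\eta$. The SOPs differ by at most $2\eta$.

For $1\le k<l$, the ratio $B_{kl}=V_k/V_l$ is $\mathrm{Beta}(a_k,a_l-a_k)$ and is independent of $T^{(l)}$. Thus, for $u<v$,

$$
P\{S(u)\ge k,\ S(v)\ge l\}=\mathbb E\,H_l\big(\min\{\log u-\log B_{kl},\ \log v\}\big). \tag{A.4}
$$

The argument of $H_l$ lies in $[\log u,\log v]$, and the law of $B_{kl}$ is Lipschitz in $\alpha$ in total variation. So (A.4) changes by at most $C\eta$ between $\psi$ and $\psi'$. If $k=0$ or $k\ge l$, the event involves a single time and the same bound holds. By taking differences, it holds for every $P\{S(u)=r,S(v)=s\}$.

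It remains to bound the denominators of the TPs. For $r<K$,

$$
p_r(e^y)\ge\int_{y+1}^{y+2}P(V_r\le e^{y-z}<V_{r+1})\,dH(z),\qquad p_K(e^y)\ge\int_{y-1}^ydH(z). \tag{A.5}
$$

The first integrand is bounded below by continuity and compactness. The densities of members of $\mathcal H$ are uniformly bounded below on compact sets. Hence $p_r(u)\ge c$ on $\mathcal T$, uniformly over $\Psi_M$, which completes the proof. ∎

### A.4 Proof of Proposition 3

Choose $y_*$ so that $\log t_0-g(1)-b_{ij}\ge y_*+1$ almost surely for all $j$. Choose $F$ with a positive smooth density and $1-F(y)=e^{y_*-y}$ for $y\ge y_*+1$. Given the design and $b_i$, the teeth are independent. With $y=U_{ij}-g(x_{ij}^\top\beta)-b_{ij}$, the conditional probability that $S_{ij}(C_{ij})<k$ is

$$
\mathbb E\{1-F(y-\log V_k)\}=e^{y_*-y}\,a_k/A.
$$

This is unchanged when $\alpha$ is multiplied by $\lambda$, and hence so is the law of the data.

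Likewise, $1-H_k(y)=\gamma_ke^{-y}$ for $y\ge\log t_0$, where $\gamma_k>0$ does not depend on $\lambda$. By (A.4),

$$
P\{S(u)=0,\ S(v)\ge2\}=\gamma_2\,\mathbb E(B_{12}/u-1/v)_+.
$$

Let $\bar B=a_1/a_2$. The expectation tends to $\bar B(1/u-1/v)$ as $\lambda\to0$, and to the strictly smaller value $(\bar B/u-1/v)_+$ as $\lambda\to\infty$. Since $p_0(u)$ and $p_0(v)$ do not depend on $\lambda$, the probability $p_{01}(u,v)$ does. ∎

## B Minimax rate for a bounded window

### B.1 Proof of Theorem 1(a)

We use tooth 1 only, and write its data as $(x_i,U_i,S_i)$.

**Step 1: balancing the design.** Consider weights $\omega_i\in[0,1/c_0]$ with $\omega_i=0$ when $U_i\notin I$. For $y\in I$, define a signed measure on the covariate space by

$$
\nu_y=\frac1n\sum_i\big\{\omega_i1(U_i\le y)-(y-y_0)\big\}\,\delta_{x_i}.
$$

Choose the weights, as a function of the $(x_i,U_i)$, to minimize $D_n=\sup_{y,O}|\nu_y(O)|$. Here $O$ ranges over open and closed half-spaces.

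The weights $1(U_i\in I)/f_{U\mid x}(U_i\mid x_i)$ are feasible. For them, $\nu_y(O)$ is a centered empirical average indexed by a uniformly bounded class of VC type. The maximal inequality for such classes (van der Vaart and Wellner, 1996, Theorem 2.14.1) bounds its expected supremum by $Cn^{-1/2}$. The minimizing weights therefore satisfy $\mathbb ED_n\le Cn^{-1/2}$.

**Step 2: moments of the occupation curves.** For $1\le k\le K$ and $0\le l<N$, set

$$
\hat\mu_{kl}=\frac1n\sum_i\omega_iU_i^l\,1(S_i\ge k),\qquad\mu_{kl}(\psi)=\int_Iy^lH_k(y)\,dy.
$$

Let $F_k^*$ be the distribution function of $b_{i1}+\epsilon_{i1}+\log V_k$. Its first two derivatives are bounded uniformly over $\Theta_M$. Put $f(y,x)=y^lF_k^*\{y-g(x^\top\beta)\}$.

Given the design, $\hat\mu_{kl}$ has mean $n^{-1}\sum_i\omega_if(U_i,x_i)$ and standard deviation at most $C^Nn^{-1/2}$. Integration by parts gives

$$
\frac1n\sum_i\Big\{\omega_if(U_i,x_i)-\int_If(y,x_i)\,dy\Big\}=\int f(y_1,x)\,\nu_{y_1}(dx)-\int_I\int\partial_yf(y,x)\,\nu_y(dx)\,dy.
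$$

As a function of $x$, each integrand on the right has the form

$$
h\{g(x^\top\beta)\}=h(0)+\int_0^Mh'(z)\,1\{g(x^\top\beta)>z\}\,dz,\qquad|h|+|h'|\le C^N.
$$

Since $g$ is monotone, the indicators are those of half-spaces on the unit ball. The right side is therefore at most $C^ND_n$ in absolute value.

Finally, $n^{-1}\sum_i\int_If(y,x_i)\,dy$ has mean $\mu_{kl}(\psi)$ and standard deviation at most $C^Nn^{-1/2}$. Summing the three errors over $k$ and $l$ yields

$$
\mathbb E\max_{k,l}|\hat\mu_{kl}-\mu_{kl}(\psi)|\le C^Nn^{-1/2}.
$$

**Step 3: minimum distance.** Let $\hat\psi$ minimize $\max_{k,l}|\hat\mu_{kl}-\mu_{kl}(\cdot)|$ over $\Psi_M$ to within $n^{-1/2}$. It can be chosen measurably from a countable subset whose moment vectors are dense. The triangle inequality and Proposition 2 give

$$
\mathbb E\,\ell(\hat\psi,\psi)\le C^N(n^{-1/2}+N^{-N/2}).
$$

Take $N=\lceil2\log n/\log\log n\rceil$. Then $N^{-N/2}\le n^{-1/2}$ for large $n$, and the result follows. ∎

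### B.2 An approximation lemma

The next lemma shows that a perturbation of the error law can imitate any smooth change in the first $K-1$ curves while barely moving the last.

**Lemma B.1.** *Let $\alpha$ be nonresonant, let $\tau,R>0$, and put $\Omega=[-R,R]+\mathrm i[-1,1]$. Let $f_1,\dots,f_{K-1}$ be entire and real on $\mathbb R$, and let $f_K=0$. For each integer $J\ge2$ there is a real, right-continuous, compactly supported function $w$, of total variation at most $J^{CJ}$, such that*

$$
\max_{1\le k\le K}\ \sup_{z\in\Omega}|Q_k(w*\phi_\tau)(z)-f_k(z)|\le Ce^{-cJ}.
$$

*Proof.* **Step 1: exponential sums.** The set $e^\Omega$ is a compact subset of the open right half-plane. It therefore lies in a disc $|t-t_*|\le r_*$ with $0<r_*<t_*$. For $k<K$, the function $t^{-a_k}f_k(\log t)$ is holomorphic in $|t-t_*|<t_*$, so its Taylor series at $t_*$ converges geometrically on $e^\Omega$. Expanding the Taylor polynomial of degree $J$ in monomials gives real numbers $c_{kj}$, with $|c_{kj}|\le C^J$, such that

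$$
f_k(z)=\sum_{j=0}^Jc_{kj}e^{(a_k+j)z}+O(e^{-cJ}),\qquad z\in\Omega. \tag{B.1}
$$

Set $c_{Kj}=0$.

**Step 2: interpolation.** Put $q_l=q_{\theta_l}$ for $l<K$, put $q_K=1$, and define

$$
\Xi_l(s)=q_l(s)\prod_{k<K}\sin\{\pi(a_k-s)\}.
$$

By (A.2), each $\Xi_l$ is entire with $|\Xi_l(s)|\le Ce^{K\pi|s|}$. Moreover, $\Xi_l(a_k+j)=0$ whenever $k<K$ and $l\ne k$, while

$$
|\Xi_k(a_k+j)|=\frac{\pi}{\mathrm B(a_k,A-a_k)}\left|\binom{A-a_k-1}{j}\right|\prod_{l<K,\ l\ne k}|\sin\pi(a_l-a_k)|\ \ge\ c(j+1)^{-A}.
$$

The inequality uses nonresonance: the sines are nonzero, and $|\binom{\gamma-1}{j}|\asymp(j+1)^{-\gamma}$ for noninteger $\gamma>0$.

For a positive integer $D$, define

$$
W(s)=\sum_{k<K}\sum_{j=0}^J\frac{c_{kj}}{\Xi_k(a_k+j)}\,\frac1{a_k+j-s}\Big(\frac{a_k+j}{s}\Big)^D.
$$

Away from the origin, $W\Xi_K$ has no poles. For $l<K$, the only other possible poles of $W\Xi_l$ are simple ones at $a_l+j$, $0\le j\le J$, with residues $-c_{lj}$.

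On the circle $|s|=2(J+A)$ we have $|W(s)\Xi_l(s)e^{sz}|\le C^J2^{-D}$ for $z\in\Omega$, with $C$ independent of $D$. Take $D$ to be a sufficiently large fixed multiple of $J$, and put $r_0=a_1/2$. The residue theorem on the annulus $r_0\le|s|\le2(J+A)$ gives

$$
\frac1{2\pi\mathrm i}\oint_{|s|=r_0}W(s)\Xi_l(s)e^{sz}\,ds=\sum_{j=0}^Jc_{lj}e^{(a_l+j)z}+O(e^{-J}),\qquad z\in\Omega,\quad 1\le l\le K. \tag{B.2}
$$

**Step 3: construction of $w$.** Define

$$
\tilde w(y)=\frac1{2\pi\mathrm i}\oint_{|s|=r_0}W(s)\Xi_K(s)e^{sy-\tau^2s^2/2}\,ds.
$$

This function is real by conjugation symmetry. On the contour, $\operatorname{Re}s\le r_0<a_l$, and $\Xi_Kq_l=\Xi_l$. Hence $Q_l(\tilde w*\phi_\tau)(z)$ equals the left side of (B.2).

On the same contour, $|W|\le C^J\{(J+A)/r_0\}^D\le J^{CJ}$. Therefore

$$
|\tilde w(y)|+|\tilde w'(y)|\le J^{CJ}e^{r_0|y|}.
$$

Let $w=\tilde w1_{[-Y,Y)}$. Then $|\tilde w(y)-w(y)|\le J^{CJ}e^{-r_0Y/2}e^{3r_0|y|/2}$. Since $3r_0/2<a_1$, all the moments $\mathbb EV_l^{-3r_0/2}$ are finite. It follows that

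$$
\sup_\Omega|Q_l\{(\tilde w-w)*\phi_\tau\}|\le CJ^{CJ}e^{-r_0Y/2}.
$$

This is at most $e^{-J}$ when $Y$ is a large fixed multiple of $J\log J$. For that choice, the total variation of $w$ is at most $J^{CJ}$, with a larger $C$. Combining (B.1) and (B.2) proves the lemma. ∎

### B.3 Proof of Theorem 1(b)

**Step 1: the two parameters.** Let $\sigma^2$ be the common diagonal entry of $\Sigma$, and put $\tau^2=\sigma^2+1$ and $\xi_0=1/(2m\sigma^2)$. Let $F^\circ$ have characteristic function

$$
(1-|\xi|/\xi_0)_+\,e^{-\xi^2/2}.
$$

This is the Fejér law convolved with $\mathcal N(0,1)$. By Fourier inversion, the $r$th derivative of $F^\circ$ is bounded by $\xi_0^r$ for every $r\ge0$. The same holds for $F_k^\circ=Q_kF^\circ$. When $m=1$ these bounds are not used, and $F^\circ$ may be arbitrary.

Let $\dot Q_k$ be the derivative of $Q_k$ with respect to $\alpha_1$. It is convolution with an integrable function, and $\dot Q_K=0$. Apply Lemma B.1 with

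$$
f_k=-(\dot Q_kF^\circ)*\phi_\sigma.
$$

Choose $R$ so that $[-R+1,R-1]$ contains $[\log u-g(1),\log v]$ and all possible values of $y_j=U_{ij}-g(x_{ij}^\top\beta)$.

Write $w=w^+-w^-$, where $w^\pm$ increase from 0 to a common limit $\zeta\le J^{CJ}$. Take $J=\lfloor\eta\log n/\log\log n\rfloor$, with $\eta>0$ so small that $1+\zeta\le n^{1/8}$ for large $n$. With $c$ from Lemma B.1, put $\delta=n^{-1/2}e^{cJ/2}$. Define

$$
F^\pm=(1-\delta\zeta)F^\circ+\delta\,w^\pm*\phi_1,\qquad\alpha^-=\alpha,\qquad\alpha^+=\alpha+(\delta,0,\dots,0).
$$

Since $\delta\zeta\to0$, the $F^\pm$ are distribution functions for large $n$, and they converge to $F^\circ$ in total variation.

Let $F_k^\pm$ be the distribution function of $\epsilon+\log V_k$ under the two parameters. The beta density is twice continuously differentiable in $L^1$ with respect to its parameters. Hence, uniformly on $\mathbb R$,

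$$
F_k^\pm-F_k^\circ=O\{\delta(1+\zeta)\},\qquad F_k^+-F_k^-=\delta\Delta_k+O\{\delta^2(1+\zeta)\}, \tag{B.3}
$$

where $\Delta_k=Q_k(w*\phi_1)+\dot Q_kF^\circ$. We have $\|\Delta_k\|_\infty\le C(1+\zeta)$, and the choice of $w$ gives

$$
\sup_\Omega|\Delta_k*\phi_\sigma|\le Ce^{-cJ}. \tag{B.4}
$$

**Step 2: the joint law of all teeth.** Set $F_0^\pm=F_0^\circ=1$ and $\Delta_0=0$. Given the design, the probability that $S_{ij}(C_{ij})\ge k_j$ for every $j$ is $\mathbb E\prod_jF_{k_j}^\pm(y_j-b_j)$, where $b\sim\mathcal N_m(0,\Sigma)$. By (B.3), the difference between its two values is

$$
\delta\sum_j\mathbb E\Big\{\Delta_{k_j}(y_j-b_j)\prod_{l\ne j}F_{k_l}^\circ(y_l-b_l)\Big\}+O\{\delta^2(1+\zeta)^2\}. \tag{B.5}
$$

We show that each expectation is $O(e^{-cJ})$. For $m=1$ this is (B.4). For $m>1$, write the expectation as $\mathbb E\,h_1(b_j)h_2(b_j)$. Here $h_1(t)=\Delta_{k_j}(y_j-t)$, and $h_2(t)$ is the conditional expectation of the product given $b_j=t$. Both functions have bounded derivatives of every order. Parseval's identity for Hermite polynomials, with Gaussian integration by parts, gives

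$$
\mathbb E\,h_1(b_j)h_2(b_j)=\sum_{r\ge0}\frac{\sigma^{2r}}{r!}\,\mathbb Eh_1^{(r)}(b_j)\ \mathbb Eh_2^{(r)}(b_j).
$$

By (B.4) and Cauchy's estimate on the unit disc around $y_j$,

$$
|\mathbb Eh_1^{(r)}(b_j)|=|(\Delta_{k_j}*\phi_\sigma)^{(r)}(y_j)|\le C\,r!\,e^{-cJ}.
$$

Next, $b_l=(\Sigma_{lj}/\sigma^2)b_j+b_l'$, where $(b_l')_l$ is independent of $b_j$ and $|\Sigma_{lj}|\le\sigma^2$. Leibniz's rule therefore gives $|h_2^{(r)}|\le(m\xi_0)^r$. Since $\sigma^2m\xi_0=1/2$, the series is $O(e^{-cJ})$.

Thus (B.5) is $O(n^{-1/2}e^{-cJ/2})+O(n^{-3/4+o(1)})=o(n^{-1/2})$, uniformly in the design. By inclusion-exclusion, the same bound holds for the probability of each of the $(K+1)^m$ state patterns.

At $(F^\circ,\alpha)$, these probabilities are positive and continuous in $(y_1,\dots,y_m)$, which ranges over a bounded set. They are therefore bounded below under both sequences for large $n$. The chi-square divergence for one subject is $o(1/n)$, so the total variation distance for $n$ subjects tends to zero.

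**Step 3: separation.** The values of $\alpha_1$ differ by $\delta$. By (B.3) and (B.4), the curves $H_k^\pm$ differ by $o(n^{-1/2})$ on $[\log u,\log v]$. Both converge uniformly to the curve $H_k^\circ$ of $(F^\circ,\alpha)$.

The score for $\alpha_1$ in the $\mathrm{Beta}(\alpha_1,\alpha_2)$ law of $B_{12}$ is $\log B_{12}-\mathbb E\log B_{12}$. By (A.4), the two values of $P\{S(u)=0,S(v)\ge2\}$ therefore differ by

$$
-\delta\operatorname{Cov}\big\{H_2^\circ(\min\{\log u-\log B_{12},\log v\}),\ \log B_{12}\big\}+o(\delta).
$$

Since $H_2^\circ$ is strictly increasing, the first argument is a nonincreasing, nonconstant function of $B_{12}$. So the covariance is strictly negative. The probabilities $p_0(u)$ and $p_0(v)$ change by $o(\delta)$. Hence $p_{01}(u,v)$ changes by at least a constant multiple of $\delta$, which exceeds $r_n(c')$ for some $c'>0$ and all large $n$. This proves (b).

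For large $M$, both sequences eventually lie in $\Theta_M$. Le Cam's two-point inequality gives the lower bound in (2.4), and part (a) gives the upper bound. ∎

## C Unbounded inspection times

### C.1 Proof of Theorem 2(a)

For $r\ge0$, put $\chi(r)=r+\max_{|y|\le r+1}\varphi_+(y)$. This function is nonnegative and increasing. By convexity, (U) and (2.5), it satisfies $\int_0^\infty\chi(r)e^{-r/2}dr<\infty$.

The Poisson kernel of the strip $|\operatorname{Im}z|<\pi$ decays like $e^{-|y|/2}$ along the boundary. We can therefore form the Poisson integral of the boundary function $-2\chi(|\operatorname{Re}z|)$. It equals $\log|G|$ for a bounded, nowhere vanishing holomorphic function $G$ on the strip. Extend $G$ to the boundary by its nontangential limits, which exist almost everywhere, and by zero elsewhere.

By symmetry, the part of the boundary lying to the right of any interior point has harmonic measure $1/2$, as does the part to the left. Consequently,

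$$
|G(y+\mathrm it)|\le e^{-\chi(|y|)},\qquad|t|\le\pi. \tag{C.1}
$$

For $z\in[0,1]+\mathrm i[-\pi,\pi]$, define

$$
\hat Z_k(z)=\frac1n\sum_iG(z-U_i)\,e^{\varphi(U_i)}\,1(S_i\ge k).
$$

By (C.1), each summand has modulus at most 1. Its mean is

$$
\int G(z-y)H_k(y)\,dy=\int G(y)H_k(z-y)\,dy=(G*H_k)(z).
$$

The first equality is a contour shift, justified by (A.1) and (C.1), with dominated convergence at the edges of the strip. Thus $\mathbb E|\hat Z_k(z)-(G*H_k)(z)|\le n^{-1/2}$ for each such $z$.

For $k<K$, let $\hat\theta_k$ minimize $\|\mathcal D_a\hat Z_k-\mathcal L_\theta\hat Z_K\|_{L^1[0,1]}$ over $\theta=(a,A)\in\mathcal A$. On $\mathcal A$ we have the integrable bound $|\kappa_\theta(t)|\le C(\pi-|t|)^{1/M-1}$. By Fubini's theorem,

$$
\mathbb E\sup_{\theta\in\mathcal A}\big\|\mathcal D_a\hat Z_k-\mathcal L_\theta\hat Z_K-G*(\mathcal D_aH_k-\mathcal L_\theta H)\big\|_{L^1[0,1]}\le Cn^{-1/2}.
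$$

The population criterion vanishes at $\theta_k$ by Proposition 1. It is at least $c\|\theta-\theta_k\|$ by Lemma A.1. Hence $\mathbb E\|\hat\theta_k-\theta_k\|\le Cn^{-1/2}$ uniformly over $\Theta_M$. Since $\alpha$ is a linear function of the $\theta_k$, the result follows. ∎

### C.2 Proof of Theorem 2(b)

Fix $g$, $\beta$, $\sigma^2=\Sigma_{11}$ and a nonresonant $\alpha$ that satisfy (2.2) strictly, and put $\tau^2=\sigma^2+1$. Let $F^\circ$ be the standard Cauchy law convolved with $\mathcal N(0,1)$. For large $M$, it also satisfies (2.2) strictly.

By (A.5), each state has conditional probability at least $c/(1+y^2)$ given the design, where $y=U-g(x^\top\beta)$. Let $\varpi$ be the law of $y$ multiplied by $1+y^2$. It is a finite measure, since log-concave densities have exponential tails. Because (2.5) fails, the right derivative $\varphi'$ tends to infinity. Hence $e^{\lambda y}\in L^2(\varpi)$ for every $\lambda\ge0$.

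**Step 1: for each $k<K$, the span of $\{e^{(a_k+j)y}:j\ge0\}$ is dense in $L^2(\varpi)$.**

Let $\mu$ be the image of $e^{2a_ky}\varpi(dy)$ under $t=e^y$, and let $\mu_j$ be its moments. We must show that polynomials are dense in $L^2(\mu)$. Put $\tilde\varphi(y)=\varphi(y)-(2A+1)y$. Since $g\ge0$,

$$
\mu_j\le C+C\int e^{jy-\tilde\varphi(y)}dy.
$$

Let $z_j=\inf\{y\ge0:\tilde\varphi'(y)\ge j+1\}$. The function $e^{-\tilde\varphi}$ is bounded and integrable. Splitting the integral at $z_j$ and using convexity gives $\mu_j\le Ce^{jz_j}$. Moreover,

$$
\sum_{j\ge1}e^{-z_j/2}=\frac12\int_0^\infty\#\{j\ge1:z_j\le y\}\,e^{-y/2}dy\ \ge\ \frac12\int_0^\infty\{\tilde\varphi'(y)-2\}\,e^{-y/2}dy=\infty,
$$

because (2.5) fails. Therefore $\sum_j\mu_j^{-1/(2j)}=\infty$.

This is Carleman's condition for the symmetric measure obtained from $\mu$ by $t\mapsto\pm\sqrt t$. By the theorems of Carleman and M. Riesz (Akhiezer, 1965), a measure on $\mathbb R$ satisfying that condition is determined by its moments, and polynomials are dense in its $L^2$ space. Taking even parts proves the claim.

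**Step 2: the vectors $\big(Q_l(w*\phi_\tau)\big)_{l\le K}$, $w\in C_c^\infty(\mathbb R)$, approximate every $(f_1,\dots,f_{K-1},0)$ in $L^2(\varpi)^K$.**

By Step 1 and linearity, it suffices to approximate $\big(1(l=k)e^{\lambda y}\big)_{l\le K}$, where $k<K$ and $\lambda=a_k+j$. If $w$ is supported in $(0,1)$ and $y<0$, then $Q_Kw(y)=0$. For $l<K$, the binomial series gives

$$
Q_lw(y)=\frac1{\mathrm B(a_l,A-a_l)}\sum_{h\ge0}(-1)^h\binom{A-a_l-1}{h}e^{(a_l+h)y}\int w(z)e^{-(a_l+h)z}dz.
$$

By nonresonance, the exponents $a_l+h$ are distinct and the binomial coefficients are nonzero. Distinct exponentials are linearly independent on $(0,1)$. We can therefore choose $w$ so that the coefficient of $e^{\lambda y}$ is $e^{-\tau^2\lambda^2/2}$, and all terms with smaller exponents vanish for every $l$.

Then $e^{-\lambda y}Q_lw(y)$ is bounded on $\mathbb R$. By dominated convergence, $e^{-\lambda y}Q_l(w*\phi_\tau)(y)$ is also bounded, and tends to $1(l=k)$ as $y\to-\infty$. For $w_Y=e^{\lambda Y}w(\cdot-Y)$, a second application of dominated convergence gives

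$$
Q_l(w_Y*\phi_\tau)\to1(l=k)e^{\lambda y}\quad\text{in }L^2(\varpi)\text{ as }Y\to\infty.
$$

**Step 3: conclusion.** Let $f_k=-(\dot Q_kF^\circ)*\phi_\sigma$, as in Section B.3. These functions are bounded, and $f_K=0$. Given $\eta>0$, choose $w\in C_c^\infty(\mathbb R)$ with

$$
\sum_k\|Q_k(w*\phi_\tau)-f_k\|^2_{L^2(\varpi)}\le\eta.
$$

For small $\delta$, the Cauchy density plus $\delta w'$ is a probability density. Thus $F^\circ+\delta\,w*\phi_1$ is a Gaussian mixture. Pair it with $\alpha+(\delta,0,\dots,0)$ to obtain a parameter in $\Theta_M$.

The conditional probability of $\{S\ge k\}$ changes by $\delta\{Q_k(w*\phi_\tau)-f_k\}(y)+O(\delta^2)$, uniformly in $y$. The chi-square divergence for one subject is therefore at most $C\eta\delta^2+O(\delta^4)$, where $C$ does not depend on $w$.

Take $\delta=h/\sqrt n$, where $h$ is arbitrarily large, and then take $\eta$ small relative to $h^{-2}$. The total variation distance for $n$ subjects is eventually below $1/2$. The two-point inequality gives $\liminf_n\sqrt n\,\mathcal R_n\ge h/4$. Since $h$ is arbitrary, the result follows. ∎

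## D Posterior contraction

### D.1 Proof of Theorem 3

Put $\varepsilon_n=(\log n)^2/\sqrt n$.

**Step 1: prior mass for the error law.** We follow the moment matching argument of Ghosal and van der Vaart (2001). The map $(\mu,s)\mapsto\phi_s(\cdot-\mu)$, with values in $L^1$, is holomorphic near a compact rectangle supporting the true mixing law. Its Chebyshev expansion on that rectangle thus converges geometrically. By Carathéodory's theorem, we can match the mixed moments up to degree $C\log(1/\varepsilon)$ by a law on the rectangle with $N=O\{\log^2(1/\varepsilon)\}$ atoms. The corresponding mixture is within $\varepsilon$ of the true $F$ in total variation.

Write this discrete law in stick-breaking form. Require the first $N$ stick fractions of the Dirichlet process to be within $\varepsilon/N^2$ of its fractions, and the first $N$ atoms to be within $\varepsilon$ of its atoms. The resulting mixture is within $C\varepsilon$ of the true $F$.

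The concentration parameter lies in $[1,2]$ with positive probability. On that event, each condition on a fraction has probability at least $(\varepsilon/N^2)^2$, and each condition on an atom has probability at least $c\varepsilon^2$. Their joint probability is at least $\exp\{-C\log^3(1/\varepsilon)\}$.

**Step 2: Kullback-Leibler mass.** The finite-dimensional parameters are within $\varepsilon$ of their true values with prior probability at least $c\varepsilon^C$. For small $\varepsilon$, the intersection of this event with that of Step 1 lies in $\Theta_M$.

On the intersection, every conditional probability of a state pattern is within $C\varepsilon$ of its true value. To see this, first restore $F$, $\alpha$ and $\Sigma_b$ to their true values, which changes the latent law by $O(\varepsilon)$ in total variation. Then restore $(g,\beta)$, using the bounded density of the true $F$.

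Under (W), the true pattern probabilities are bounded below. The mean and the second moment of the log likelihood ratio for one subject are therefore at most $C\varepsilon^2$. For large $n$, the set where both are at most $\varepsilon_n^2$ has prior mass at least $e^{-n\varepsilon_n^2}$. By Lemma 8.1 of Ghosal et al. (2000), the likelihood ratio integrated against $\Pi$ exceeds $e^{-3n\varepsilon_n^2}$ with probability tending to one.

**Step 3: tests.** Let $d_1$ be the total variation distance between laws of the tooth 1 data. The conditional state probabilities of that tooth are determined by the functions $F_k^*\{U-g(x^\top\beta)\}$.

The $F_k^*$ are uniformly Lipschitz. By (A.3), on a fixed compact interval they are within $\varepsilon$ of polynomials of degree $O\{\log(1/\varepsilon)\}$ with bounded coefficients. The functions $g(x^\top\beta)$ form a Lipschitz family over a bounded finite-dimensional set. Hence the $d_1$-entropy of the support of $\Pi$ is $O\{\log^2(1/\varepsilon)\}$.

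Apply Theorem 7.1 of Ghosal et al. (2000) to the tooth 1 data. For a large constant $C_1$, it provides tests of the truth against $\{d_1>C_1\varepsilon_n\}$ with type I error tending to zero and type II error at most $e^{-4n\varepsilon_n^2}$. Together with Step 2, this shows that the posterior probability of $\{d_1>C_1\varepsilon_n\}$, given all the data, tends to zero.

**Step 4: inversion.** By (W), the $P_X$-average of the $L^1(I)$ distance between the conditional occupation curves is at most $Cd_1$. Apply Proposition 2 at each $x$ and integrate to obtain

$$
\int\ell(\psi_x,\psi_x^0)\,dP_X(x)\le C^N\big(d_1+N^{-N/2}\big).
$$

With $N=\lceil2\log n/\log\log n\rceil$ and $d_1\le C_1\varepsilon_n$, the right side is at most $r_n(c_3)$ for a suitable $c_3$. ∎
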